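# Interference Networks with General Message Sets: An Enlarged Rate Region, Tight for Every 2×2 Binary Linear Network

Claude

*Autonomous unpublished manuscript*

*Abstract*—Khosravi-Farsani and Marvasti gave an achievable rate region for the discrete memoryless network with two transmitters, two receivers and all nine messages. We enlarge their region and prove a matching converse for a class of networks. This determines the nine-dimensional capacity region of every such network that is linear over a finite field of characteristic two, with arbitrary transfer matrices. The outputs may be erased, with the same probability at both receivers, and an arbitrary noisy orthogonal network may operate in parallel. If each transmitter also has an arbitrary deterministic broadcast channel, we determine the capacity region whenever the two cooperative private messages, or the three common messages, are absent. In odd characteristic these results hold under a rank condition, which cannot be dropped. Finally, on an erasure X channel with quaternary inputs, the new region attains the sum capacity, while no $N$-letter extension of the earlier region does.

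## I. INTRODUCTION

Two transmitters and two receivers can carry nine independent messages, one for each nonempty set of senders and nonempty set of receivers. This Interference Network with General Message Sets (IN-GMS) contains the Multiple Access Channel (MAC), the Broadcast Channel (BC), and the interference, cognitive and X channels. Khosravi-Farsani and Marvasti [1] combined superposition coding for the MAC with Marton's coding for the BC to obtain an achievable region $\mathfrak R_{KM}$ for it. They also stated that this region is optimal for orthogonal networks, deferring the converse.

Superposition and binning were later systematized in [2], [3]. A multi-letter capacity formula for general message sets appears in [4], and a formula for the BC with unbounded auxiliary alphabets in [5]. Neither is a finite optimization problem. The Han–Kobayashi and Marton regions are now known to be suboptimal [6], [7].

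The closest tight result for all nine messages is the degrees-of-freedom region for generic Gaussian matrices, due to Wang and Varanasi [8]. Exact results over finite fields cover fewer messages. They include the capacity region of the linear interference channel [9], [10], the sum capacity of the symmetric shift-matrix X channel [11], and the sum capacity of scalar X channels with cross-ratio outside the prime field, mainly in odd characteristic [12].

This paper proves three results.

1. An achievable region $\mathfrak R$ contains $\mathfrak R_{KM}$ for every network (Theorem 1).
2. The region $\mathfrak R$ is the capacity region, with all nine messages, of any binary linear network in parallel with two arbitrary MACs. Arbitrary deterministic BCs may be added under either of two restrictions on the message set (Theorem 2).
3. On one fixed network, $\mathfrak R$ is strictly larger than every $N$-letter extension of $\mathfrak R_{KM}$ (Theorem 3).

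The main contribution is Theorem 2. Its converse extracts "zero-forced" and "aligned" rates from an arbitrary nonlinear code as conditional entropies. These rates are then shown to satisfy exactly the decoding constraints of the scheme.

The scheme is assembled from known tools. Alignment on the X channel is due to [13], [14], and the division into zero-forced, aligned and remaining streams is used in [8]. Decoding a sum by means of a shared linear code originates in [15] and was developed for three-user interference channels in [16]. We classify errors by linear dependence as in [17], and we analyze the code by random hashing as in [18], [4]. We claim no gain over the Marton or Han–Kobayashi region on the BC or the classical interference channel alone.

Section II gives the definitions and Section III the results. The error analysis for Theorem 1 and the proof of Theorem 3 are in the Appendix.

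## II. PRELIMINARIES AND DEFINITIONS

All alphabets are finite and logarithms are binary. We use standard facts about typical sequences and the support lemma [19]. Whenever $j\in\{1,2\}$ denotes a receiver, $k=3-j$ denotes the other receiver.

**The network.** The channel is memoryless with law $\mathbb P(y_1,y_2|x_1,x_2)$. The messages $M_{ij}$, $i,j\in\{0,1,2\}$, are independent and uniform, with rates $R_{ij}$. Message $M_{ij}$ is known to transmitter $i$ and wanted by receiver $j$, where the index $0$ means "both". Receiver $j$ therefore wants
$$\mathbf M_j=(M_t)_{t\in\mathcal D_j},\qquad \mathcal D_j=\{00,10,20,0j,1j,2j\}.$$
The capacity region $\mathfrak C$ is the closure of the set of rates achievable with vanishing average error probability. It depends only on the two marginal channels.

A *transfer* moves rate from $R_{i0}$ to $R_{ij}$, moves rate from $R_{ij}$ to $R_{0j}$, or discards rate. Transfers preserve achievability. We write $\mathfrak R_{KM}$ for the region of [1, Theorem 1] closed under transfers, which includes the enlargement in Remark 2 after that theorem. The *$N$-letter extension* of a region is obtained by evaluating it on $N$ channel uses and dividing by $N$.

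**Two cited inequalities.** These are needed only for the examples. For independent $X,X'$ in a finite abelian group, let
$$d[X;X']=H(X-X')-\tfrac12H(X)-\tfrac12H(X').$$
Clearly $|H(X)-H(X')|\le 2d[X;X']$. Tao [20] proved that
$$H(X+X')+H(X)+H(X')\le 3H(X-X').\tag{1}$$
Gowers, Green, Manners and Tao [21, Theorem 1.8] proved that in $\mathbb F_2^b$ there is a variable $X''$, uniform on a subgroup, such that
$$d[X;X'']+d[X';X'']\le 11\,d[X;X'].\tag{2}$$

## III. MAIN RESULTS

The scheme of [1] has two building blocks, the MAC and the BC. We add a third. For each receiver, the two transmitters choose words from cosets of one linear code. That receiver decodes both words, and the other receiver decodes only their difference.

We use nine auxiliaries $U_{ij}$, where $(U_{i0},U_{i1},U_{i2})$ corresponds to $(W_i,U_i,V_i)$ in [1]. Fix a prime $p$. For $j=1,2$, two further auxiliaries $A_{1j},A_{2j}$ take values in a finite $\mathbb F_p$-vector space $\mathcal A_j$. The auxiliaries form three *layers*,
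$$\mathcal L_0=\Omega=(U_{00},U_{01},U_{02}),\qquad \mathcal L_i=(U_{i0},U_{i1},U_{i2},A_{i1},A_{i2}),\quad i=1,2,$$
with joint law $P_\Omega P_{\mathcal L_1X_1|\Omega}P_{\mathcal L_2X_2|\Omega}$.

Write $i'j'\preceq ij$ if $i'\in\{0,i\}$ and $j'\in\{0,j\}$. This is the superposition order of [1]. Let $\underline U_t$ consist of all $U_{t'}$ with $t'\preceq t$, together with $A_t$ when $t\in\{1,2\}^2$. A subset $\mathcal S$ of a layer is *closed* if, with each $U_t$, it contains all members of $\underline U_t$ in that layer. Put $h_t=H(U_t\mid U_{t'}:t'\prec t)$.

Receiver $j$ decodes
$$\mathbf U_j=\big((U_t)_{t\in\mathcal D_j},\,A_{1j},\,A_{2j},\,A_{1k}-A_{2k}\big).$$
An *error pattern* $\pi=(\mathcal E,L,e)$ consists of an upward closed set $\mathcal E\subseteq\mathcal D_j$, a subspace $L\subseteq\mathbb F_p^2$, and a bit $e$. We require $ij\in\mathcal E$ whenever some vector of $L$ has a nonzero $i$th coordinate. The *correct part* $\mathbf U_j^\pi$ consists of:

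- $U_t$ for $t\in\mathcal D_j\setminus\mathcal E$;
- $\mu_1A_{1j}+\mu_2A_{2j}$ for $\mu\in L^\perp$;
- $A_{1k}-A_{2k}$, if $e=0$.

Given $\sigma_t\ge0$ and $\gamma_1,\gamma_2\ge0$, assign weights $w(U_t)=R_t+\sigma_t$ and $w(A_{ij})=\gamma_j$, and extend $w$ additively to sets. Consider the constraints
$$w(\mathcal S)\le H(\mathcal S)\ \ (\mathcal S\subseteq\mathcal L_0),\qquad w(\mathcal S)\le H(\mathcal S|\Omega)\ \ (\mathcal S\subseteq\mathcal L_1\text{ or }\mathcal S\subseteq\mathcal L_2)\tag{3}$$
for all closed $\mathcal S$, and
$$H(\mathbf U_j\mid\mathbf U_j^\pi,Y_j)\le\sum_{t\in\mathcal E}\sigma_t+\gamma_j\dim L+e\gamma_k\tag{4}$$
for both receivers and all patterns.

Let $\mathfrak R$ be the closure, under transfers and limits, of the set of nonnegative rate tuples that satisfy (3) and (4) for some choice of the prime, the law, $\sigma$ and $\gamma$. Let $\mathfrak R_0$ be the subregion obtained with $\mathcal A_1=\mathcal A_2=\{0\}$.

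**Theorem 1)** For every two-transmitter/two-receiver discrete memoryless IN-GMS,
$$\mathfrak R_{KM}\subseteq\mathfrak R_0\subseteq\mathfrak R\subseteq\mathfrak C.$$

*Remark:* The thirteen nonempty sets $\mathcal E$ are the thirteen error events of [1]. The subspace $L$ records the linear dependence between the errors in the two aligned words.

*Proof of Theorem 1)* Let $b_t\ge0$ be the binning rates in [1, (7)], with $b_{00}=0$, and put $\sigma_t=h_t-b_t-R_t$. By the chain rule, the covering constraints there become (3). The decoding constraints, in the form [1, (41)–(42)], give (4). Appending an independent uniform variable to $U_t$ raises $h_t$ and changes no mutual information in [1, (7)]. We may therefore assume $\sigma_t\ge0$, which proves the first inclusion.

It remains to show that (3) and (4) imply achievability. Fix $\delta\in(0,1)$ and let $n'=(1-\delta)n$.

*Encoding steps:*

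*Step 1:* Independently choose uniformly random functions $\phi_t$ from the sequences $\underline u_t^n$ to $[1:\lfloor2^{n'R_t}\rfloor]\times[1:\lfloor2^{n'\sigma_t}\rfloor]$, and uniformly random linear maps
$$\psi_j:\mathcal A_j^n\to\mathbb F_p^{\lfloor n'\gamma_j/\log p\rfloor}.$$
The *label* of $U_t^n$ is $(M_t,C_t)=\phi_t(\underline U_t^n)$. The label of $A_{ij}^n$ is $\psi_j(A_{ij}^n)$. The values of the *check labels* $C_t$ and $\psi_j(A^n_{ij})$ are drawn independently and uniformly in advance and revealed to all terminals.

*Step 2:* Using shared randomness, both transmitters draw $\Omega^n$ from the i.i.d. law conditioned on the labels of layer $0$.

*Step 3:* Transmitter $i$ draws $(\mathcal L_i^n,X_i^n)$ from the i.i.d. law conditioned on $\Omega^n$ and the labels of layer $i$, and sends $X_i^n$. In Steps 2 and 3, an undefined conditional law is replaced by an arbitrary one.

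*Decoding steps:* Receiver $j$ lists all sequences $\mathbf u_j^n$ that are jointly typical with $Y_j^n$ and consistent with the check labels. By linearity it knows $\psi_k(A_{1k}^n-A_{2k}^n)$. An outer code resolves the list.

*Analysis of error probability:* See Appendix A. ∎

We next describe networks for which $\mathfrak R$ is the capacity region.

*Definition:* An IN-GMS is *composite* if
$$X_i=(X_i^L,X_i^B,X_{i1}^M,X_{i2}^M),\qquad Y_j=(Y_j^L,B_{1j},B_{2j},Y_j^M),$$
and the following components operate independently. Any of them may be trivial.

- *A linear network.* The output $Y_j^L$ equals $\mathsf H_{1j}X_1^L+\mathsf H_{2j}X_2^L$ with probability $\rho$ and is erased otherwise. The $\mathsf H_{ij}$ are arbitrary matrices over $\mathbb F_p$ of compatible sizes, and $\mathsf H$ is the overall block transfer matrix.
- *Two MACs.* The output $Y_j^M$ has an arbitrary law given $(X_{1j}^M,X_{2j}^M)$.
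- *Two deterministic BCs.* The outputs $B_{i1},B_{i2}$ are arbitrary functions of $X_i^B$.

Put $\kappa=\rho\log p$ and define
$$\begin{aligned}
D_j&=\operatorname{Im}\mathsf H_{1j}\cap\operatorname{Im}\mathsf H_{2j},\\
K_j&=\{(x_1,x_2):\mathsf H_{1j}x_1+\mathsf H_{2j}x_2=0\},\\
Z_j^\lambda&=\{\mathsf H_{1j}x_1+\lambda\mathsf H_{2j}x_2:(x_1,x_2)\in K_k\},\qquad Z_j=Z_j^1.
\end{aligned}$$
The network is *regular* if $\dim Z_j^\lambda\ge\dim Z_j$ for $j=1,2$ and all nonzero $\lambda\in\mathbb F_p$. Equivalently, multiplying a block $\mathsf H_{2j}$ by such a $\lambda$ never lowers $\operatorname{rank}\mathsf H$. For $p=2$ every composite network is regular. This covers all fields $\mathbb F_{2^m}$, viewed as vector spaces over $\mathbb F_2$.

The capacity formula uses laws $P_{Q_j}P_{X_{1j}^M|Q_j}P_{X_{2j}^M|Q_j}$ and $P_{W_iX_i^B}$. It also uses eight nonnegative numbers: zero-forced rates $z_{0j},z_{1j},z_{2j}$ and aligned rates $a_j$, for $j=1,2$. For $i,j\in\{1,2\}$ we require
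$$u_{0j}:=R_{0j}-z_{0j}\ge0,\qquad u_{ij}:=R_{ij}-z_{ij}-a_j\ge0,\tag{5}$$
$$u_{i1}+u_{i2}\ge I(B_{i1};B_{i2}|W_i).\tag{6}$$
Each link has four *levels*, whose subspaces are nested:

| $\ell$ | subspace $F_{ij}^\ell$ | load $r_{ij}^\ell$ |
|---|---|---|
| 0 | $\{0\}$ | $0$ |
| 1 | $\mathsf H_{ij}(\ker\mathsf H_{ik})$ | $z_{ij}-H(B_{ij}\mid B_{ik},W_i)$ |
| 2 | $\mathsf H_{ij}\{x:\mathsf H_{ik}x\in D_k\}$ | $r_{ij}^1+a_j$ |
| 3 | $\operatorname{Im}\mathsf H_{ij}$ | $R_{i0}+R_{ij}+u_{ik}-H(B_{ij})$ |

For $j=1,2$, all levels $\ell_1,\ell_2$ and all $s,e\in\{0,1\}$, we require
$$r_{1j}^{\ell_1}+r_{2j}^{\ell_2}+sz_{0j}+ea_k\le\kappa\dim(F_{1j}^{\ell_1}+F_{2j}^{\ell_2}+eD_j)+J_j,\tag{7}$$
$$r_{1j}^1+r_{2j}^1+a_j+sz_{0j}+ea_k\le\kappa\dim(Z_j+eD_j)+J_j,\tag{8}$$
$$r_{1j}^3+r_{2j}^3+R_{00}+R_{0j}+u_{0k}+a_k\le\kappa\dim(F_{1j}^3+F_{2j}^3)+J_j.\tag{9}$$
In (7), the case $s=1$ is imposed only when $\ell_1,\ell_2\ge2$. By convention $\ell_1=\ell_2=1$ in (8), while $\ell_1=\ell_2=3$ and $s=1$ in (9). In each inequality,
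$$J_j=\begin{cases}I(X_{1j}^M,X_{2j}^M;Y_j^M),&s=1,\\ I\big(X_{1j}^M,X_{2j}^M;Y_j^M\mid Q_j,(X_{ij}^M)_{i:\ell_i=0}\big),&s=0.\end{cases}$$
Let $\mathfrak R^\star$ be the set of nonnegative rate tuples for which (5)–(9) can be satisfied.

**Theorem 2)** Consider a regular composite IN-GMS, for example any composite IN-GMS with $p=2$.

1. If the BC components are trivial, then $\mathfrak C=\mathfrak R=\mathfrak R^\star$, with all nine messages.
2. With arbitrary deterministic BC components, the three regions coincide on $R_{01}=R_{02}=0$.
3. With arbitrary deterministic BC components, $\mathfrak C$ and $\mathfrak R$ coincide on $R_{00}=R_{10}=R_{20}=0$. There they are given by (5) and (7)–(9) with $W_1,W_2$ constant.

*Remarks:*

1. By the support lemma, it suffices to take $|\mathcal Q_j|\le|\mathcal X_{1j}^M||\mathcal X_{2j}^M|+2$ and $|\mathcal W_i|\le|\mathcal X_i^B|+2$. For a purely linear regular network, $\mathfrak C$ is a polytope, and membership is a linear program in eight variables.

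2. With only the MACs present, part 1 is the orthogonal capacity region of [1, Theorem 2]. With only one BC present, part 2 gives the known capacity region of the deterministic BC with a common message [22].

*Proof of Theorem 2)*

*Direct part.* We show that $\mathfrak R^\star\subseteq\mathfrak R$. For $i,j\in\{1,2\}$, take independent uniform vectors
$$V_{00}\in\mathcal X_1^L\times\mathcal X_2^L,\qquad V_{i0}\in\mathcal X_i^L,\qquad V_{ij}\in\ker\mathsf H_{ik},\qquad V_{0j},A_{1j},A_{2j}\in K_k.$$
Writing $[\cdot]_i$ for the $i$th component of a pair, set
$$X_i^L=V_{i0}+V_{i1}+V_{i2}+[V_{00}+V_{01}+V_{02}+A_{i1}+A_{i2}]_i.$$
Take the variables of different channel components to be independent, and put
$$U_{00}=V_{00},\quad U_{0j}=(V_{0j},Q_j),\quad U_{i0}=(V_{i0},W_i),\quad U_{ij}=(V_{ij},B_{ij},X_{ij}^M).$$

By (6), there are $\theta_{ij}\in[0,u_{ij}]$ with $\theta_{i1}+\theta_{i2}=I(B_{i1};B_{i2}|W_i)$. The given rates arise by transfers from
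$$\begin{aligned}
R'_{0j}&=z_{0j},& R'_{00}&=R_{00}+u_{01}+u_{02},\\
R'_{ij}&=z_{ij}+a_j+\theta_{ij},& R'_{i0}&=R_{i0}+u_{i1}+u_{i2}-\theta_{i1}-\theta_{i2}.
\end{aligned}$$
Choose $\gamma_j=H(A_{1j})-a_j$. Choose $w(U_t)=H(U_t)$ when $t$ contains a zero, and otherwise
$$w(U_{ij})=H(V_{ij})+H(X_{ij}^M|Q_j)+H(B_{ij}|B_{ik},W_i)+\theta_{ij}+a_j.$$
Set $\sigma_t=w(U_t)-R'_t$. We make all $\sigma_t$ and $\gamma_j$ nonnegative by extending the $V_t$ and $A_{ij}$ with uniform coordinates that the inputs do not use.

A closed set containing $U_{ij}$ also contains $A_{ij}$ and $U_{i0}$, so the term $a_j$ in $w(U_{ij})$ cancels. Hence (3) follows from the choice of the $\theta_{ij}$.

For (4), note that
$$H(\mathbf U_j|\mathbf U_j^\pi)=\sum_{t\in\mathcal E}h_t+H(A_{1j})\dim L+eH(A_{1k}).$$
Thus (4) reads
$$\sum_{t\in\mathcal E}(h_t-\sigma_t)+a_j\dim L+ea_k\le I(\mathbf U_j;Y_j|\mathbf U_j^\pi).\tag{10}$$
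Here $h_t-\sigma_t=R'_t$ if $t$ contains a zero, and $h_{ij}-\sigma_{ij}=z_{ij}+I(B_{i1};B_{i2}|W_i)$ otherwise. The right side of (10) is a sum over the channel components.

The MAC contributes $J_j$, where $s=1$ means $0j\in\mathcal E$, and $\ell_i=0$ means $ij\notin\mathcal E$.

BC $i$ contributes $H(B_{ij})$ if $i0\in\mathcal E$. It contributes $H(B_{ij}|W_i)$ if $ij\in\mathcal E$ and $i0\notin\mathcal E$, and $0$ otherwise. Move this contribution to the left side and combine it with the terms $t=i0,ij$. In the three cases the result is $r_{ij}^3-a_j$, $r_{ij}^1$ and $0$.

In the linear output, $V_{0k},V_{1k},V_{2k}$ vanish. The pair $A_{1k},A_{2k}$ appears only through $\mathsf H_{1j}[A_{1k}-A_{2k}]_1$, which is uniform on $D_j$. So the unerased output is a function of $\mathbf U_j$. Given $\mathbf U_j^\pi$, it is uniform on a coset of
$$F_\pi=F(L)+eD_j+\sum_{t\in\mathcal E}F_t.$$
Here $F(L)$ is the span of $\mu_1\mathsf H_{1j}x_1+\mu_2\mathsf H_{2j}x_2$ over $\mu\in L$ and $x\in K_k$, and
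$$F_{00}=F_{1j}^3+F_{2j}^3,\qquad F_{i0}=F_{ij}^3,\qquad F_{0j}=Z_j,\qquad F_{ij}=F_{ij}^1.$$
The linear component therefore contributes $\kappa\dim F_\pi$.

The map $L\mapsto F(L)$ preserves sums. It sends the $i$th coordinate axis to $F_{ij}^2$ and the line through $(1,\lambda)$ to $Z_j^\lambda$. We may thus add the $i$th axis to $L$ if $i0\in\mathcal E$, add $(1,1)$ to $L$ if $0j\in\mathcal E$, and set $e=1$ if $00\in\mathcal E$. These changes preserve $F_\pi$ and do not decrease the left side of (10). Three cases remain.

- If $00\in\mathcal E$, then (10) is (9).
- If $00\notin\mathcal E$ and $L$ is a sum of coordinate axes, possibly zero, then (10) is (7). The level $\ell_i$ is the number of true statements among "$ij\in\mathcal E$", "$L$ contains the $i$th axis" and "$i0\in\mathcal E$". If $s=1$, then $L=\mathbb F_p^2$, so both levels are at least $2$.
- Otherwise $L$ is the line through $(1,\lambda)$ with $\lambda\ne0$. Then $10,20\notin\mathcal E$, and $\lambda=1$ if $s=1$. Since $F_{ij}^1\subseteq Z_j^\lambda$, inequality (10) is (8) with $Z_j^\lambda$ in place of $Z_j$.

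In the last case, regularity settles $e=0$. For $e=1$, the two images $\operatorname{Im}\mathsf H_{ij}$ form a direct sum modulo $D_j$. Scaling the second summand by $\lambda$ shows that $\dim(Z_j^\lambda+D_j)=\dim(Z_j+D_j)$. Hence $\mathfrak R^\star\subseteq\mathfrak R$.

For part 3, start from a solution of (5) and (7)–(9) with constant $W_i$ and no common messages. Then
$$r_{ij}^3-r_{ij}^2=u_{i1}+u_{i2}-I(B_{i1};B_{i2}).$$
For each $i$ for which this is negative, raise $R_{i1}$ or $R_{i2}$ until it vanishes, keeping $z$ and $a$ fixed. As long as some $u_{0j}$ is positive, raise $R_{ij}$ and lower $R_{0j}$ by the same amount.

Now (6) holds. For each modified $i$, the instances of (7) with $\ell_i=3$ follow from those with $\ell_i=2$. Inequality (9) is either unchanged or, if $u_{01}=u_{02}=0$, an instance of (7). So the new tuple lies in $\mathfrak R^\star$, and the original tuple follows from it by transfers.

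*Converse part.* Take a sequence of codes with deterministic encoders and vanishing error probability. Absent messages are taken to be constant. We may assume that both receivers see the same erasure pattern. All block entropies are conditioned on this pattern, and linear signals are restricted to the unerased positions.

*Step 1: Extracting the rates.* Define the blocks
$$T_{ij}=\big((\mathsf H_{ij}X_i^L)^n,B_{ij}^n\big),\qquad \hat Y_j=\big((Y_j^L)^n,B_{1j}^n,B_{2j}^n\big).$$
Let $\bar T_{ij}$ be $T_{ij}$ with its linear part reduced symbolwise modulo $D_j$. We use three facts.

- (F1) $\hat Y_j$ determines $\bar T_{1j}$ and $\bar T_{2j}$, because the two images form a direct sum modulo $D_j$.
- (F2) Any two of $T_{1j},T_{2j},\hat Y_j$ determine the third.
- (F3) Given any set of messages that includes $M_{00},M_{01},M_{02}$, the remaining messages and signals of transmitter 1 are independent of those of transmitter 2.

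Let $O_j=(\mathbf M_k,M_{0j})$, which comprises all messages except $M_{1j}$ and $M_{2j}$. Define
$$nz_{0j}=H(M_{0j}|\hat Y_k,\mathbf M_k),\quad nz_{ij}=H(M_{ij}|T_{ik},O_j),\quad na_j=H(T_{ik}|\hat Y_k,O_j).$$
By (F2), the last quantity is the same for $i=1,2$. The chain rule with (F2) and (F3) gives
$$\begin{aligned}H(M_{ij}|\hat Y_k,O_j)&=n(z_{ij}+a_j),\\ H(M_{1j},M_{2j}|\hat Y_k,O_j)&=n(z_{1j}+z_{2j}+a_j).\end{aligned}\tag{11}$$
In particular, (5) holds. Since the signals are functions of the messages, we also get
$$\begin{aligned}
H(T_{ik}|O_j)&=n(u_{ij}+a_j),\\
H(\hat Y_k|O_j)&=n(u_{1j}+u_{2j}+a_j),\\
H(\hat Y_k|\mathbf M_k)&=n(u_{0j}+u_{1j}+u_{2j}+a_j).
\end{aligned}\tag{12}$$
By (F1) and the first line of (12),
$$H(T_{ik}|\bar T_{ik},O_j)\ge na_j,\qquad H(B_{ik}^n|O_j)\le H(\bar T_{ik}|O_j)\le nu_{ij}.\tag{13}$$

*Step 2: The auxiliaries.* Let $\tau$ be a uniform time index, and take the single-letter inputs to be those at time $\tau$. Put
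$$Q_j=(M_{00},M_{01},M_{02},\tau),\qquad W_i=(M_{00},M_{i0},B_{i1}^{\tau-1},B_{i2}^{\tau-1},\tau).$$
The MAC inputs are independent given $Q_j$. Moreover,
$$H(B_{ij}^n)\le nH(B_{ij}),\qquad H(B_{ij}^n|B_{ik}^n,M_{00},M_{i0})\le nH(B_{ij}|B_{ik},W_i).\tag{14}$$

Constraint (6) is trivial in part 1 and is not needed in part 3. In part 2, $M_{01}$ and $M_{02}$ are constant, and
$$\begin{aligned}
nI(B_{i1};B_{i2}|W_i)&\le I(B_{i1}^n;B_{i2}^n|M_{00},M_{i0})\\
&\le\sum_{j=1}^2H(B_{ij}^n|M_{00},M_{i0},M_{ij})\le n(u_{i1}+u_{i2}).
\end{aligned}$$
The first inequality keeps the diagonal terms of the double chain rule. The second uses the independence of $M_{i1}$ and $M_{i2}$. The third follows from (13) and (F3).

*Step 3: A common form for (7)–(9).* By symmetry take $j=1$ and $\ell_1\ge\ell_2$. If $\ell_1=0$, the only claim is $a_2\le\kappa\dim D_1$, which follows from (13). So assume $\ell_1\ge1$.

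Let $F$ be the subspace on the right side of the inequality to be proved, and put
$$\bar Y=\big((Y_1^L)^n\bmod F,\ (B_{i1}^n)_{i:\ell_i\le2}\big).$$
If $s=1$, let $\Gamma$ be empty. If $s=0$, let $\Gamma$ consist of $M_{00},M_{01},M_{02}$ and, when $\ell_2=0$, all messages of transmitter 2. Fano's inequality and the memorylessness of the MAC give
$$\begin{aligned}H(\mathbf M_1|\hat Y_1,\Gamma)&\le\sum_{v=1}^n\big[H(Y^M_{1,v}|\Gamma)-H(Y^M_{1,v}|X^M_{11,v},X^M_{21,v})\big]+o(n)\\&\le nJ_1+o(n).\end{aligned}$$
Define
$$\alpha=H(\mathbf M_1|\bar Y,\Gamma),\qquad \beta=H(\hat Y_1|\mathbf M_1,\bar Y,\Gamma).$$
The chain rule gives $\alpha+\beta=H(\hat Y_1|\bar Y,\Gamma)+H(\mathbf M_1|\hat Y_1,\Gamma)$. Therefore
$$\alpha+\beta\le n\Big[\kappa\dim F+J_1+\sum_{i:\ell_i=3}H(B_{i1})\Big]+o(n).\tag{15}$$

For (9), $\bar Y$ and $\Gamma$ are constant. Then $\alpha=H(\mathbf M_1)$ and $\beta$ is given by the last line of (12), so (15) yields (9) up to $o(1)$. For (7) and (8) we bound $\beta$ and $\alpha$ separately.

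*Step 4: The interference term.* We claim that
$$\beta\ge n\Big(ea_2+\sum_{i:\ell_i=3}u_{i2}\Big).\tag{16}$$
If both levels equal $3$, then $\bar Y$ is constant and $\beta\ge H(\hat Y_1|O_2)$, so (12) applies.

Otherwise, condition further on $(O_2,M_{22})$. This contains $(\mathbf M_1,\Gamma)$ and fixes $X_2^n$. There are three cases.

- If $\ell_1=3$, then $\bar Y$ is now fixed, so $\beta\ge H(T_{11}|O_2)=n(u_{12}+a_2)$.
- If $\ell_1\le2$ and $e=1$, then $\bar Y$ is now a function of $\bar T_{11}$. By (F3) and (13), $\beta\ge H(T_{11}|\bar T_{11},O_2)\ge na_2$.
- If $\ell_1\le2$ and $e=0$, the claim is $\beta\ge0$.

*Step 5: The message term.* We choose side information $G$. For (7), let
$$G_i=(M_{i0},M_{i1}),\quad(M_{i0},T_{i2}),\quad(M_{i0},\bar T_{i2}),\quad\emptyset\qquad\text{for }\ell_i=0,1,2,3,$$
and let $G=(G_1,G_2,M_{00},M_{02},M_{12},M_{22})$. For (8), let $G=(\hat Y_2,\mathbf M_2)$. In both cases, append $M_{01}$ to $G$ if $s=0$.

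For (7), the definitions of the levels show that $G$ determines each $\mathsf H_{i1}X_i^L$ modulo $F_{i1}^{\ell_i}$. For (8), $G$ determines the pair of linear inputs modulo $K_2$, and hence $Y_1^L$ modulo $Z_1$. So $G$ determines $\Gamma$ and all of $\bar Y$, except possibly the $B_{i1}^n$ with $\ell_i\in\{1,2\}$. For those $i$, it contains $(B_{i2}^n,M_{00},M_{i0})$. By (14),
$$\alpha\ge H(\mathbf M_1|G)-n\sum_{i:\ell_i\in\{1,2\}}H(B_{i1}|B_{i2},W_i).\tag{17}$$

For (8), the definition of $z_{01}$ and (11) give
$$H(\mathbf M_1|G)=n(sz_{01}+z_{11}+z_{21}+a_1).$$

For (7), fact (F3) gives
$$H(\mathbf M_1|G)=H(M_{01}|G)+\sum_{i=1}^2H(M_{i0},M_{i1}|G_i,M_{00},M_{01},M_{02},M_{i2}).$$
If $s=1$, both levels are at least $2$, so by (F1) $G$ is a function of $(\hat Y_2,\mathbf M_2)$. The first term is therefore at least $nsz_{01}$. For $\ell_i=0,1,2,3$, the $i$th summand is at least
$$0,\qquad nz_{i1},\qquad n(z_{i1}+a_1),\qquad n(R_{i0}+R_{i1}),$$
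respectively. At level $1$ this follows by conditioning on $O_1$. At level $2$ it follows by conditioning on $(\hat Y_2,O_1)$ and using (11).

Inserting these bounds, (16) and (17) into (15) gives (7) and (8) up to $o(1)$.

Finally, apply the cardinality bounds of Remark 1 and pass to a convergent subsequence to remove the $o(1)$ terms. In part 3, replacing $W_i$ by a constant only relaxes (7) and (8). ∎

We close with three examples.

*Invertible links.* Consider a purely linear network whose four matrices are invertible of size $b$. Then $F_{ij}^1=\{0\}$, the spaces $F_{ij}^2$, $F_{ij}^3$ and $D_j$ equal the whole output space, and $\dim Z_j=\operatorname{rank}\mathsf H-b$. Let $R_\Sigma$ be the sum of the nine rates. Constraints (7)–(9) reduce to
$$z_{1j}=z_{2j}=0,\qquad R_\Sigma-\kappa b\le z_{0j}+a_j\le\kappa(\operatorname{rank}\mathsf H-b).$$
Eliminating $z$ and $a$ by means of (5), the region $\mathfrak R^\star$ is
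$$R_\Sigma\le\kappa\operatorname{rank}\mathsf H,\qquad R_\Sigma-R_{0j}-R_{ij}\le\kappa b\quad(i,j=1,2).\tag{18}$$

*Regularity cannot be dropped.* For any odd $p$, let $Y_1=X_1+X_2$ and $Y_2=X_1-X_2$ over $\mathbb F_p$. Send only the four X-channel messages, and write
$$R_X=R_{11}+R_{12}+R_{21}+R_{22}.$$
Region (18) allows $R_X=\frac43\log p$. However, applying (1) conditionally on $(M_{12},M_{22})$ gives
$$3H(Y_2^n|M_{12},M_{22})\ge2H(Y_1^n|M_{12},M_{22})\ge2n(R_{11}+R_{21})-o(n).$$
By Fano's inequality at receiver 2, $R_{12}+R_{22}+\frac23(R_{11}+R_{21})\le\log p$. Adding the symmetric bound yields $R_X\le\frac65\log p$. Thus the formula holds for all matrices exactly when the characteristic is two.

*Strict improvement.* The last example adds erasures to a channel treated in [12].

**Theorem 3)** Let $X_1,X_2\in\mathbb F_4$ and $\omega\in\mathbb F_4\setminus\mathbb F_2$. Let the receivers observe $X_1+X_2$ and $X_1+\omega X_2$, each erased with probability $1-\rho$, where $0<\rho<1$. The maximum of $R_X$ over $\mathfrak R=\mathfrak C$ is $8\rho/3$. For every $N\ge1$, all points of the $N$-letter extension of $\mathfrak R_0$, and hence of $\mathfrak R_{KM}$, satisfy
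$$R_X\le\frac{8\rho}3-\frac{\Pr(3\nmid m)}{246\,N}<\frac{8\rho}3,\qquad m\sim\mathrm{Binomial}(N,\rho).$$

The proof is in Appendix B.

## CONCLUSION

Adding aligned words to superposition and binning enlarges the achievable region of [1]. On one network the enlarged region exceeds every $N$-letter extension of the original. It is the nine-message capacity region of every 2×2 binary linear network with equal erasure probabilities, in parallel with an arbitrary orthogonal network. It remains optimal with deterministic BC components under the message restrictions of Theorem 2. Within the composite class, two cases are left open: irregular networks in odd characteristic, and BC components when common and cooperative private messages are both present.

## APPENDIX

### A. Analysis of error probability for Theorem 1

We compare the code with the *i.i.d. model*. In that model all variables are drawn i.i.d., independently of $\phi$ and $\psi$, and the labels are computed from them. The typicality parameter $\epsilon$ is taken sufficiently small, given $\delta$ and the weights.

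*The labels are nearly uniform.* Let $\Lambda_i$ be the labels of layer $i$. For fixed $\phi$ and $\psi$, the i.i.d. model factors as
$$P_{\Lambda_0}P_{\Omega^n|\Lambda_0}\prod_{i=1}^2P_{\Lambda_i|\Omega^n}P_{\mathcal L_i^nX_i^n|\Omega^n\Lambda_i},$$
followed by the channel. The code replaces $P_{\Lambda_1|\Omega^n}$, $P_{\Lambda_2|\Omega^n}$ and $P_{\Lambda_0}$ by uniform laws. We show that each replacement, in this order, costs $o(1)$ in expected total variation.

Fix $i\in\{1,2\}$ and a value of $\Omega^n$. Restrict the conditional law of $\mathcal L_i^n$ to jointly typical tuples. Call the resulting measure $P'$ and its mass $\nu$. On average over $\Omega^n$, $\nu\to1$. Let $q_V$ be the number of labels of the variable $V$, and let $q=\prod_{V\in\mathcal L_i}q_V$.

For two tuples, let $\mathcal S$ be the set of variables whose hash arguments coincide. This set is closed, and the tuples agree on it. The hash functions within a layer are independent, so all labels coincide with probability $\prod_{V\notin\mathcal S}q_V^{-1}$.

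Write $P'(\lambda)$ for the mass of the label value $\lambda$. In $q\,\mathbb E\sum_\lambda P'(\lambda)^2$, the pairs with $w(\mathcal S)=0$ contribute at most $\nu^2$. Hence
$$q\,\mathbb E\sum_\lambda P'(\lambda)^2-\nu^2\le\sum_{\mathcal S\text{ closed},\ w(\mathcal S)>0}2^{\,n'w(\mathcal S)-nH(\mathcal S|\Omega)+nO(\epsilon)}.$$
The right side tends to zero by (3), since $n'=(1-\delta)n$. By the Cauchy–Schwarz inequality, $\mathbb E\sum_\lambda|P'(\lambda)-\nu/q|\to0$. The same argument without conditioning handles layer $0$.

*The lists are short.* In the i.i.d. model, the true $\mathbf U_j^n$ is on the list with probability tending to one. Assign a pattern to each candidate as follows.

- $\mathcal E$ is the set of $t\in\mathcal D_j$ for which the candidate's $\underline u_t^n$ is wrong.
- If $\xi_1,\xi_2\in\mathcal A_j^n$ are its errors in $A_{1j}^n,A_{2j}^n$, then $L^\perp=\{\mu:\mu_1\xi_1+\mu_2\xi_2=0\}$.
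- $e=1$ exactly when its value of $A_{1k}^n-A_{2k}^n$ is wrong.

The set $\mathcal E$ is upward closed. If a vector of $L$ has a nonzero $i$th coordinate, then $\xi_i\ne0$, so $ij\in\mathcal E$. Thus the pattern is valid. Also $\dim\operatorname{span}(\xi_1,\xi_2)=\dim L$.

A candidate with pattern $\pi$ agrees with the truth on $\mathbf U_j^\pi$. So there are at most $2^{n(H(\mathbf U_j|\mathbf U_j^\pi,Y_j)+O(\epsilon))}$ typical candidates with this pattern. Each matches the check labels with probability at most a constant times
$$2^{-n'(\sum_{t\in\mathcal E}\sigma_t+\gamma_j\dim L+e\gamma_k)}.$$
By (4) and Markov's inequality, the list has at most $2^{n\delta(H(\mathbf U_j)+1)}$ entries with probability tending to one. By the total variation estimate, the same conclusions hold for the code.

*The outer code.* Each list entry determines a value of $\mathbf M_j$. Fano's inequality for lists bounds the equivocation of $\mathbf M_j$, given $Y_j^n$ and all the code randomness, by $nO(\delta)+o(n)$. That randomness is independent of the messages. Fix a realization for which the sum of the two equivocations is at most its mean. For large $n$, the resulting deterministic encoders satisfy
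$$I(M_t;Y_j^n)\ge n(R_t-O(\delta)),\qquad t\in\mathcal D_j,\ j=1,2.$$

Now treat one block as a letter, and give each message an independent random outer codebook with uniform letters. Each receiver decodes each wanted message separately. Averaged over the other codebooks, that message sees a memoryless point-to-point channel with the mutual information above. So the rates $(R_t-O(\delta))^+$ are achievable. Let $\delta\to0$. ∎

### B. Proof of Theorem 3

Over $\mathbb F_2$ the network has $b=2$ and $\operatorname{rank}\mathsf H=4$. By Theorem 2 and (18), $3R_X\le8\rho$, and the point with all four rates equal to $2\rho/3$ is achievable.

Now take rates that satisfy (3) and (4) for $N$ channel uses, with trivial $\mathcal A_j$. Transfers do not increase $R_X+R_{10}+R_{20}$, so it suffices to bound this sum. Only the marginal channels matter, so we take the two erasure patterns to be equal.

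Let $m$ be the number of unerased positions, and let $\bar X_i$ be the input on those positions. Let $\Theta$ consist of $\Omega$, $U_{10}$, $U_{20}$ and the erasure pattern. Given $\Theta$, the variables of the two transmitters are independent. Write $U=(U_{11},U_{21})$, $U'=(U_{12},U_{22})$ and $w_t=w(U_t)$.

*Normalization.* For $i=1,2$, put
$$y_i=H(U_{i0}|\Omega)-w_{i0},\qquad x_i=\big(w_{i1}-H(U_{i1}|\Theta)\big)^+.$$
By (3), $0\le x_i\le y_i$. Add $y_i$ to $R_{i0}$, subtract $x_i$ from $R_{i1}$, and subtract $y_i-x_i$ from $R_{i2}$. This preserves the sum and (4). The rates may become negative, which does not affect the linear inequalities below. By (3), we now have
$$w_{i0}=H(U_{i0}|\Omega),\qquad w_{ij}\le H(U_{ij}|\Theta),\qquad w_{i1}+w_{i2}\le H(U_{i1},U_{i2}|\Theta).\tag{19}$$

For each value of $\Theta$, define under the conditional law
$$\begin{aligned}
g&=\tfrac12\big[H(\bar X_1|U_{11})+H(\bar X_2|U_{21})\big],& d&=H(\bar X_1+\bar X_2|U)-g,\\
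g'&=\tfrac12\big[H(\bar X_1|U_{12})+H(\bar X_2|U_{22})\big],& d'&=H(\bar X_1+\omega\bar X_2|U')-g'.
\end{aligned}$$
Both $d$ and $d'$ are nonnegative.

*Rate bounds.* From (4), with further conditioning,
$$\sigma_{11}+\sigma_{21}\ge H(U|\Theta,Y_1),\qquad \sigma_{i2}\ge H(U_{i2}|\Theta,U_{i1},\bar X_i).$$
With (19), this gives for $i=1,2$
$$R_{11}+R_{21}+R_{i2}\le I(U;Y_1|\Theta)+H(\bar X_i|U_{i1},\Theta).$$
Here $I(U;Y_1|\Theta)=H(Y_1|\Theta)-\mathbb E(g+d)$ and $H(Y_1|\Theta)\le2\mathbb Em$. Adding these two bounds and their two counterparts for receiver 2 yields
$$3R_X\le8\mathbb Em-2\mathbb E(d+d').\tag{20}$$

Next use $\mathcal E=\{10,20,1j,2j\}$ in place of $\{1j,2j\}$. This adds $R_{10}+R_{20}$ to the left side of each of the four bounds and $I(U_{10},U_{20};Y_j|\Omega)$ to the right side. Since $I(U_{10},U_{20};Y_j|\Omega)+H(Y_j|\Theta)\le2\mathbb Em$, we obtain
$$3R_X+4(R_{10}+R_{20})\le8\mathbb Em.\tag{21}$$

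Finally, (19) and (4) give $R_X\le\mathbb E\Psi$, where
$$\Psi=I(U;Y_1)+I(U';Y_2)-I(U;U')$$
is computed for each value of $\Theta$. We have $I(U;Y_1)\le2m-g$ and $I(U';Y_2)-I(U;U')\le H(Y_2|U)\le2g$. Together with the symmetric bounds,
$$\Psi\le\min\{4m-g-g',\ 2m+g,\ 2m+g'\}.\tag{22}$$

*Integrality.* Fix $\Theta$. For a value $(v_1,v_2)$ of $U$, let $f_i=H(\bar X_i|U_{i1}=v_i)$. Let $\Delta$ be the distance $d[\cdot\,;\cdot]$ between these two conditional laws. As functions of $U$, the variables $f_1,f_2$ are independent, $(f_1+f_2)/2$ has mean $g$, and $\Delta$ has mean $d$.

A uniform variable on a subgroup of $\mathbb F_2^{2m}$ has integer entropy. By (2), $(f_1+f_2)/2$ is therefore within $11\Delta$ of an integer. By independence and Jensen's inequality,
$$\mathbb E\Big|\frac{f_1+f_2}2-g\Big|\le\tfrac12\mathbb E|f_1-\mathbb Ef_2|+\tfrac12\mathbb E|f_2-\mathbb Ef_1|\le\mathbb E|f_1-f_2|\le2d.$$
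Hence $g$ is within $13d$ of an integer. Likewise, $g'$ is within $13d'$ of an integer.

If $g$ and $g'$ are replaced by integers, the three terms in (22) are integers with sum $8m$. It follows that
$$R_X\le\mathbb E\lfloor8m/3\rfloor+13\,\mathbb E(d+d').\tag{23}$$
Add $13$ times (20) to twice (23). Since $8m/3-\lfloor8m/3\rfloor\ge\frac13$ when $3\nmid m$,
$$R_X\le\tfrac83\mathbb Em-\tfrac2{123}\Pr(3\nmid m).$$
Adding (21) and dividing by $4$ gives
$$R_X+R_{10}+R_{20}\le\tfrac83\mathbb Em-\tfrac1{246}\Pr(3\nmid m).$$
Since $\mathbb Em=N\rho$, dividing by $N$ proves the bound. The gap is positive because $\Pr(m=1)>0$. ∎

## REFERENCES

[1] R. Khosravi-Farsani and F. Marvasti, "Interference networks with general message sets: A random coding scheme," arXiv:1107.1839.

[2] S. Rini and A. Goldsmith, "A unified graphical approach to random coding for multi-terminal networks," arXiv:1107.4705.

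[3] S.-H. Lee and S.-Y. Chung, "A unified random coding bound," *IEEE Trans. Inf. Theory*, 2018.

[4] J. Muramatsu, "Channel codes for relayless networks with general message access structure," arXiv:2206.00792.

[5] F. Salek and G. Smith, "A single-letter characterization of the broadcast channel capacity region," arXiv:2612.20853.

[6] C. Nair, L. Xia, and M. Yazdanpanah, "Sub-optimality of Han–Kobayashi achievable region for interference channels," *Proc. IEEE ISIT*, 2015.

[7] M. Huang, Y. Liu, and Y. Liu, "Sub-optimality of Marton's inner bound for the two-receiver broadcast channel," arXiv:2608.19869.

[8] Y. Wang and M. K. Varanasi, "Degrees of freedom of the MIMO 2×2 interference network with general message sets," arXiv:1603.01651.

[9] A. El Gamal and M. H. M. Costa, "The capacity region of a class of deterministic interference channels," *IEEE Trans. Inf. Theory*, 1982.

[10] X. Xu, Y. Zeng, Y. L. Guan, and T. Ho, "On the capacity region of two-user linear deterministic interference channel and its application to multi-session network coding," arXiv:1207.1986.

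[11] C. Huang, V. R. Cadambe, and S. A. Jafar, "On the capacity and generalized degrees of freedom of the X channel," arXiv:0810.4741.

[12] S. R. Krishnamurthy and S. A. Jafar, "On the capacity of the finite field counterparts of wireless interference networks," arXiv:1304.7745.

[13] M. A. Maddah-Ali, A. S. Motahari, and A. K. Khandani, "Communication over MIMO X channels: Interference alignment, decomposition, and performance analysis," *IEEE Trans. Inf. Theory*, 2008.

[14] S. A. Jafar and S. Shamai, "Degrees of freedom region for the MIMO X channel," arXiv:cs/0607099.

[15] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, 1979.

[16] A. Padakandla, A. G. Sahebi, and S. S. Pradhan, "An achievable rate region for the 3-user interference channel based on coset codes," arXiv:1403.4583.

[17] S. H. Lim, C. Feng, A. Pastore, B. Nazer, and M. Gastpar, "Towards an algebraic network information theory: Simultaneous joint typicality decoding," arXiv:1901.03274.

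[18] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, 2014.

[19] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[20] T. Tao, "Sumset and inverse sumset theory for Shannon entropy," *Combin. Probab. Comput.*, 2010.

[21] W. T. Gowers, B. Green, F. Manners, and T. Tao, "On a conjecture of Marton," *Ann. of Math.*, 2025; arXiv:2311.05762.

[22] T. S. Han, "The capacity region for the deterministic broadcast channel with a common message," *IEEE Trans. Inf. Theory*, 1981.
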